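\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand\F{\mathcal{F}}
\newcommand\X{\mathcal{X}}
\newcommand\A{\mathcal{A}}
\newcommand\Hay{\mathsf{H}}
\newcommand\Star{\mathsf{S}}
\newcommand\Elu{\mathsf{E}}

\title{When Does a Large Eluder Dimension \\ Hide a Needle in a Haystack?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upper bounds for bandit learning often rest on the eluder dimension, and lower bounds on finding a needle in a haystack. We determine, up to logarithmic factors, how far apart the two can be for linear models with an arbitrary norm constraint. Suppose that $O(\epsilon^{-p})$ trials suffice to find an $\epsilon$-optimal action in every finite set of actions. If $p<2$, the eluder dimension is $\tilde O(\epsilon^{-2p/(2-p)})$, and this exponent is optimal. Already at $p=2$, the eluder dimension can be $\exp(\epsilon^{-\Omega(1)})$, and optimistic exploration can require that many trials. The threshold is the $\epsilon\sqrt d$ condition of Van Roy and Dong, with the size of the largest haystack in place of the number of features.
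\end{abstract}

\section{Introduction}

Du, Kakade, Wang, and Yang \cite{du} showed that $d$ features with uniform error $\epsilon$ can conceal a needle in a haystack of size exponential in $\epsilon^2 d$. Van Roy and Dong \cite{vrd} compared this with upper bounds based on the eluder dimension \cite{rvr13,rvr14}. They found that the eluder argument succeeds when $\epsilon\sqrt d$ is small, and that haystacks appear when it is large; see also \cite{lsw}. For the worst feature map of each dimension, then, the two arguments are roughly complementary.

One would like them to be complementary for each individual model. If a model has a large eluder dimension, must it contain a large haystack? A positive answer would make the eluder dimension a necessary condition for efficient learning, and would show that optimistic exploration is never far from the best possible.

For unstructured classes the answer is known to be negative. Haystacks are measured by the star number of Hanneke and Yang \cite{hy}, extended to real-valued functions by Foster, Rakhlin, Simchi-Levi, and Xu \cite{frsx}, and threshold functions have bounded star number but unbounded eluder dimension. For binary classes, Li, Kamath, Foster, and Srebro \cite{lkfs} showed that the eluder dimension is at most exponential in the larger of the star number and the threshold dimension, and that an exponential gap occurs. A polynomial bound holds when the VC dimension is bounded \cite{sst}. These separations concern nonconvex classes, and taking linear combinations creates needles. For instance, the difference of two consecutive thresholds is one-hot. At the other extreme, for Hilbert space balls, the eluder dimension is essentially the information gain \cite{hkll}.

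We settle the question for symmetric convex classes, that is, for linear models with any norm constraint on the coefficients. Up to logarithmic factors, an eluder dimension of $N$ at scale $\epsilon'$ forces a haystack of
\[
\min\{N,\ (\epsilon'/\epsilon)^2\}
\]
actions with needles of height $\epsilon$, and it forces nothing larger. The second half of this statement is our main contribution. It is established by a single model that has only small haystacks at all heights simultaneously.

The next section sets up the problem and shows that haystacks determine its sample complexity. Section \ref{se:lower} presents the model with large eluder dimension and small haystacks, and Section \ref{se:upper} gives the matching upper bound. Section \ref{se:discussion} derives the threshold stated in the abstract. The longer proofs are in the appendix.

\section{Bandit Learning with a Linear Model}

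A {\it model} is a nonempty convex class $\F$ of functions from a set $\X$ to $[-1,1]$ such that $\F=-\F$. The basic example is $\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le1\}$, for any feature map and any norm. We write $\F^\epsilon$ for the class of functions within uniform distance $\epsilon$ of a member of $\F$. It is again symmetric and convex, and the definitions below apply to it unchanged.

An agent knows $\F$ and is offered a finite set $\A\subseteq\X$. Each trial of an action $x\in\A$ reveals $f^*(x)$, where $f^*\in\F$ is unknown. An action is $\epsilon$-optimal if its reward is within $\epsilon$ of $\max_{x\in\A}f^*(x)$.

Call $x$ {\it $\epsilon$-independent} of $x_1,\ldots,x_n$ if some $f\in\F$ satisfies
\[
f(x)\ge\epsilon\qquad\text{and}\qquad\sum_{j=1}^n f(x_j)^2<\epsilon^2 .
\]
We compare three statistics of a model.
\begin{itemize}
\item The {\it eluder dimension} $\Elu(\epsilon)$ is the greatest length of a sequence in which each action is $\epsilon$-independent of its predecessors.
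\item The {\it star number} $\Star(\epsilon)$ is the greatest size of a {\it star}, a set in which each action is $\epsilon$-independent of all the others.
\item The {\it haystack number} $\Hay(\epsilon)$ is the greatest size of a {\it haystack}, a set $J$ such that, for each $x\in J$, some $f\in\F$ equals $\epsilon$ at $x$ and vanishes on the rest of $J$.
\end{itemize}
Clearly $\Hay\le\Star\le\Elu$. All three are nonincreasing in $\epsilon$, because functions can be scaled down. The definitions in \cite{rvr13,frsx} use differences of two functions. Since $\F-\F=2\F$, this only rescales $\epsilon$ by a constant.

The haystack number is the sample complexity of the hardest action set. This follows from a leave-one-out argument that is familiar in the study of the star number.

\begin{proposition}
\label{pr:haystack}
Suppose $\Hay(\epsilon)<\infty$. For every $\A$, some agent uses $3\Hay(\epsilon)$ trials and, for every $f^*$, recommends a $2\epsilon$-optimal action with probability at least $2/3$. For some $\A$, every agent that meets this guarantee with tolerance $\epsilon/2$ needs at least $2\Hay(\epsilon)/3-1$ trials.
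\end{proposition}

\begin{proof}
Let $n=3\Hay(\epsilon)$. Call $x$ {\it free} of a tuple of actions if some $f\in\F$ vanishes on the tuple and has $f(x)\ge\epsilon$. Among any $n+1$ actions, those free of the other $n$ form a haystack. So among $n+1$ independent draws from any distribution on $\A$, the last is free of the rest with probability at most $\Hay(\epsilon)/(n+1)\le1/3$. By the minimax theorem, there is a random $n$-tuple of which each fixed $x\in\A$ is free with probability at most $1/3$.

The agent tries this tuple and recommends an action that maximizes the infimum of $f(x)$ over all $f\in\F$ consistent with the observations. If an optimal action $x^*$ is not free, every consistent $f$ has $(f^*(x^*)-f(x^*))/2<\epsilon$, and the recommendation is $2\epsilon$-optimal.

Conversely, let $\A$ be a largest haystack with a uniformly random needle. An agent with $n$ trials and one recommendation finds the needle with probability at most $(n+1)/\Hay(\epsilon)$.
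\end{proof}

With $\Star$ in place of $\Hay$, the same agent tolerates observation errors of Euclidean norm less than $\epsilon$, provided it regards as consistent every function within that distance of the data. Averaging repeated trials then shows that $O(\Star(\epsilon)^2/\epsilon^2)$ trials suffice under independent noise of unit variance.

The eluder dimension governs two more familiar agents. At each time, the consistent functions determine an interval of possible rewards for each action. The {\it optimistic} agent tries an action whose interval has the largest upper end. The {\it widest-interval} agent, which follows the rule analyzed in \cite{vrd}, tries an action whose interval is longest. If the optimistic agent tries an action that is not $2\epsilon$-optimal, then $(f-f^*)/2$, for some consistent $f$, shows that this action is $\epsilon$-independent of its predecessors. Hence there are at most $\Elu(\epsilon)$ such trials.

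\section{A Lower Bound}
\label{se:lower}

Our main result is a model whose eluder dimension is as large as the number of actions, although it is easy to learn at every accuracy. Throughout, $C,C_1,C_2$ denote absolute constants, and $C$ may change between occurrences.

\begin{theorem}
\label{th:lower}
For all integers $K\ge1$, there is a model on $N=2^K$ actions such that
\[
\Elu(1/2)=N\qquad\text{and}\qquad \Hay(\epsilon)\le\Star(\epsilon)\le\frac{CK^{14}}{\epsilon^2}\quad\text{for all }\epsilon>0 .
\]
Moreover, for some $f^*$ with maximal reward $1/2$, the optimistic and widest-interval agents receive zero reward in each of their first $N-1$ trials.
\end{theorem}

The model is spanned by the rows of a triangular matrix. Let $\gamma_2(M)$ be the least value of $(\max_k\|a_k\|_2)(\max_j\|b_j\|_2)$ over factorizations $M_{kj}=\langle a_k,b_j\rangle$. This is a norm, and it bounds the magnitude of every entry.

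\begin{lemma}
\label{le:matrix}
For all sufficiently large $K$ and $N=2^K$, there is an upper triangular $N\times N$ matrix $M$ with unit diagonal and $\gamma_2(M-I)\le1/4$ that has the following property. Let $n\ge C_2K^6$, let $J$ be any set of $2n$ indices, and let $L$ consist of its $n$ smallest elements. Then there is a matrix $W\in\mathbb R^{L\times J}$ such that
\begin{equation}
\label{eq:certificate}
\big\|W-[\,I\ \ 0\,]\big\|_F\le\frac{\sqrt n}{2}
\qquad\text{and}\qquad
\sum_{i\in L}\max_{k}\Big|\sum_{j\in J}W_{ij}M_{kj}\Big|\le CK^7\sqrt n .
\end{equation}
\end{lemma}

\noindent The lemma is proved in Appendix \ref{ap:matrix}, and the idea is as follows. We start from the identity matrix, which is the needle in a haystack. The zeros below the diagonal are enough to keep the eluder dimension large, so the entries above it can be used to leak information. We compress each row to $d$ random features, like those of \cite{du}, and let every later action report a faint measurement of the compressed row. A needle of height well above $1/\sqrt d$ is then typically noticed by any $\tilde O(d)$ later actions. The leak creates new needles among combinations of rows. To expose them, we compress the modified matrix to $2d$ features, leak again, and continue.

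\begin{proof}[Proof of Theorem \ref{th:lower}]
Take $M$ from Lemma \ref{le:matrix}. For the finitely many smaller $K$, take $M=I$ and enlarge $C$. Fix $1=\beta_1>\cdots>\beta_N=1/2$, let $f_k(j)=\beta_kM_{kj}$, and let
\[
\F=\Big\{\sum_k c_kf_k:\ \sum_k|c_k|\le1\Big\}.
\]
Since $f_k(k)\ge1/2$ and $f_k(j)=0$ for $j<k$, we have $\Elu(1/2)=N$.

For $\epsilon>1$ the star number is zero. For $\epsilon\le1$, let $n=\lfloor\Star(\epsilon)/2\rfloor$. We may assume $n\ge C_2K^6$, as otherwise the bound holds. Let $J$ be a star of size $2n$. For each $i\in L$, scale down a witness of independence so that its value at $i$ is exactly $\epsilon$, and let its values on $J$ form row $i$ of a matrix $F$. Then $\|F\|_F\le\epsilon\sqrt{2n}$, so the first inequality in \eqref{eq:certificate} gives
\[
\langle W,F\rangle\ge\epsilon n-\epsilon\sqrt{2n}\cdot\frac{\sqrt n}{2}\ge\frac{\epsilon n}{4}.
\]
Each witness is a combination of rows of $M$ with coefficients of $\ell_1$ norm at most one. The second inequality therefore gives $\langle W,F\rangle\le CK^7\sqrt n$. Hence $n\le CK^{14}/\epsilon^2$.

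Finally, let $f^*=f_N$, which vanishes except at action $N$. After zero rewards at actions $1,\ldots,t$, the consistent functions are those with $c_1=\cdots=c_t=0$. Off-diagonal entries of $M$ have magnitude at most $1/4$, so the interval of each action $j>t$ is $[-\beta_j,\beta_j]$. Both agents therefore select $t+1$.
\end{proof}

\section{An Upper Bound}
\label{se:upper}

The next result shows that the bound of \cite{vrd} does not require a small number of features. It is enough that haystacks be small at the scale of the approximation error.

\begin{theorem}
\label{th:upper}
For all models $\F$, $\epsilon\in(0,1/2]$, and $d\ge1$ such that $\Hay(\epsilon)\le d$, and all
\begin{equation}
\label{eq:condition}
\epsilon'\ge50\,\epsilon\sqrt{d\ln(1/\epsilon)},
\end{equation}
the eluder dimension of $\F^\epsilon$ at scale $\epsilon'$, and hence that of $\F$, is at most $64\,d\ln(1/\epsilon)$.
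\end{theorem}

\noindent A model spanned by $d$ features has $\Hay(\epsilon)\le d$ at every scale, which is the case treated in \cite{vrd}. The proof, in Appendix \ref{ap:upper}, combines the determinant argument of \cite{rvr13} with a choice of columns of maximal volume, an elementary form of restricted invertibility \cite{bt}. A loss of $\sqrt d$ arises for a similar reason in the analysis of greedy approximation in Banach spaces by DeVore, Petrova, and Wojtaszczyk \cite{dpw}.

\section{Discussion}
\label{se:discussion}

The two theorems match. If $\Elu(\epsilon')\ge N$, then Theorem \ref{th:upper} gives, for all $\epsilon\le\epsilon'\le1/2$,
\[
\Hay(\epsilon)\ge\frac{\min\{N,(\epsilon'/\epsilon)^2\}}{2500\ln(1/\epsilon)} .
\]
Multiplying the model of Theorem \ref{th:lower} by $2\epsilon'$ gives one with $\Elu(\epsilon')=N$ and, for all $\epsilon$ at once,
\[
\Hay(\epsilon)\le C(\log_2N)^{14}\min\{N,(\epsilon'/\epsilon)^2\}.
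\]

Thus haystacks give polynomial control of the eluder dimension when $\epsilon\sqrt{\Hay(\epsilon)}$ can be made small at a polynomial rate. If $\Hay(\epsilon)$ grows like $\epsilon^{-p}$, this happens exactly when $p<2$. By Proposition \ref{pr:haystack}, the hypothesis $\Hay(\epsilon)=O(\epsilon^{-p})$ says that $O(\epsilon^{-p})$ trials suffice on every action set.

\begin{theorem}
\label{th:rates}
The following hold as $\epsilon\to0$, where $\tilde O$ and $\tilde\Omega$ hide powers of $\ln(1/\epsilon)$.
\begin{enumerate}
\item[(a)] For $0<p<2$, every model with $\Hay(\epsilon)=O(\epsilon^{-p})$ has $\Elu(\epsilon)=\tilde O(\epsilon^{-2p/(2-p)})$. Some model with $\Star(\epsilon)=O(\epsilon^{-p})$ has $\Elu(\epsilon)=\tilde\Omega(\epsilon^{-2p/(2-p)})$.
\item[(b)] For $p\ge2$, every model with $\Hay(\epsilon)=O(\epsilon^{-p})$ has $\Elu(\epsilon)\le\exp(\epsilon^{-O(p)})$. Some model with $\Star(\epsilon)=O(\epsilon^{-2})$ has $\Elu(\epsilon)\ge\exp(\Omega(\epsilon^{-1/8}))$.
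\end{enumerate}
In both examples, the lower bound also applies, on a suitable action set, to the number of trials before the optimistic or widest-interval agent first tries an $\epsilon$-optimal action.
\end{theorem}

\noindent The proof is in Appendix \ref{ap:rates}. A polynomial eluder dimension is therefore necessary for learning at a rate $\epsilon^{-p}$ with $p<2$, and is not necessary for learning at rate $\epsilon^{-2}$. Even below the threshold, optimism can lose a polynomial factor. Since the examples have small star numbers, they remain learnable in polynomially many trials when rewards are noisy.

The separation also occurs for misspecified models with few features. Because $\gamma_2(M)\le2$, the Johnson--Lindenstrauss lemma gives $\theta_k,\phi(j)\in\mathbb R^d$, with $d=O(K/\epsilon^2)$, such that $|\theta_k^\top\phi(j)-f_k(j)|\le\epsilon$. Let $\mathcal G$ consist of the functions within $\epsilon$ of $\theta^\top\phi$ for some $\theta$ in the convex hull of the $\pm\theta_k$. Then $\F\subseteq\mathcal G\subseteq\F^{2\epsilon}$. Fix a height $h\in(0,1/2]$, and let $n=O(K^{14})$ exceed the star number of $\F$ at scale $h/2$. If $2\epsilon\sqrt n<h/2$, a haystack of size $n$ and height $h$ for $\mathcal G$ would be a star for $\F$ at scale $h/2$, which is impossible. So with $d=O(K^{15})$ features, $\mathcal G$ has haystack number $O(K^{14})$ at height $h$ and eluder dimension $2^K$ at scale $1/2$.

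The norm on the coefficients matters here. For a well-specified model with $\|\theta\|\le1$ and $\|\phi(x)\|\le1$ in a Hilbert space, Lemma \ref{le:volume} below gives $\Elu(\epsilon)\le64\,\Hay(\epsilon/6)\ln(6/\epsilon)$ for $\epsilon\le1$, so there is essentially no gap. We do not know whether a polynomial relation at comparable scales holds when a Euclidean constraint is combined with misspecification. We have also not optimized the exponents $14$ and $1/8$.

\appendix

\section{Proof of Lemma \ref{le:matrix}}
\label{ap:matrix}

We write $\|\cdot\|$ for the operator norm, $\circ$ for the entrywise product, and $X_J$ for the rows of $X$ indexed by $J$. The norm $\gamma_2$ does not increase when rows or columns are deleted or repeated. It satisfies the standard inequalities
\[
\gamma_2(X\circ Y)\le\gamma_2(X)\gamma_2(Y),\qquad\|X\circ Y\|\le\gamma_2(X)\|Y\| .
\]
Let $T_{kj}={\bf 1}(j>k)$, and view the indices as the leaves of a binary tree of depth $K$. Then $T_{kj}$ counts the nodes that have $k$ in their left subtree and $j$ in their right subtree. Each leaf has $K$ ancestors, so $\gamma_2(T)\le K$. This is the classical logarithmic bound for triangular truncation \cite{kp}.

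We use the following concentration inequalities \cite{ver}. Here $g$ is a standard Gaussian vector, and each tail bound fails with probability at most $2e^{-u}$.
\begin{enumerate}
\item[(F1)] An $n\times d$ matrix of independent uniform signs has norm at most $C(\sqrt n+\sqrt d+\sqrt u)$. A standard Gaussian matrix of this shape has expected norm at most $\sqrt n+\sqrt d$.
\item[(F2)] If $\Phi$ is $\kappa$-Lipschitz, then $|\Phi(g)-\mathbb E\Phi(g)|\le\kappa\sqrt{2u}$.
\item[(F3)] (Hanson--Wright.) For every square matrix $Z$, $|g^\top Zg-\mathbb E g^\top Zg|\le C(\sqrt u\,\|Z\|_F+u\|Z\|)$.
\end{enumerate}

\paragraph{The construction.}
Let $m_0$ be the least integer with $2^{m_0}\ge K^2$. For each $m=m_0,\ldots,K$, fix an $N\times2^m$ matrix $U_m$ with entries $\pm2^{-m/2}$ such that
\begin{equation}
\label{eq:U}
\|(U_m)_J\|^2\le C_1\big(1+K|J|/2^m\big)\quad\text{for all sets }J .
\end{equation}
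Random signs achieve this, by (F1) with $u=2K|J|$ and a union bound. The rows of $U_m$ are unit vectors.

Let $\eta=1/(16K^2)$ and $M_{m_0}=I$. Given $M_m$ with $\gamma_2(M_m)\le2$, write $M_m=A_mB_m^\top$, where the rows of $A_m$ have norm at most $2$ and those of $B_m$ have norm at most $1$. If $\gamma_2(M_m)>2$, set $A_m=B_m=0$. Draw a fresh matrix $G_m$ with $2^m$ columns and independent $\mathcal N(0,2^{-m})$ entries, and let
\[
M_{m+1}=M_m+\eta\,T\circ\big(A_mG_mU_m^\top\big).
\]
The final matrix is $M=M_{K+1}$. Every $M_m$ is upper triangular with unit diagonal. The matrices $A_m$ and $B_m$ depend only on the $G_{m'}$ with $m'<m$, and $A_mB_m^\top$ is always upper triangular.

Let $\mathcal E$ be the event that all rows of all the matrices $A_mG_m$ have norm at most $4$. By (F2), it fails with probability at most $2KNe^{-K^2/2}=o(1)$. On $\mathcal E$, each of the at most $K$ increments has $\gamma_2$ norm at most $4\eta K$. Hence $\gamma_2(M_m-I)\le1/4$ for all $m$, and for all $m\le K$,
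\begin{equation}
\label{eq:expand}
M=A_mB_m^\top+\eta\sum_{m'=m}^{K}T\circ\big(A_{m'}G_{m'}U_{m'}^\top\big).
\end{equation}

\paragraph{The matrix $W$.}
Fix $n\ge C_2K^6$ and a set $J$ of size $2n$, with lower half $L$ and upper half $R$. Choose $m$ so that $d=2^m$ satisfies
\[
\eta^2n/512<d\le\eta^2n/256 .
\]
For $C_2$ large, $m_0\le m\le K$. Let $\lambda^2=C_1(1+2Kn/d)$, so that $\lambda^2=O(K^5)$ and $\lambda^2d=O(Kn)$. By \eqref{eq:U}, $\|(U_{m'})_J\|\le\lambda$ for all $m'\ge m$. Implied constants here and below do not depend on $C_2$.

Condition on the $G_{m'}$ with $m'<m$, and abbreviate $A_m,B_m,G_m,U_m$ to $A,B,G,U$. Let $P$ be the orthogonal projection of $\mathbb R^L$ that removes the left singular vectors of $B_L$ with singular values above $3$, and let $X=PB_L$. Since $\|B_L\|_F^2\le n$,
\[
\|I-P\|_F^2\le n/9,\qquad\|X\|\le3,\qquad\|X\|_F^2\le n .
\]
Define $Q$ in the same way from $B_R$, with threshold $2\lambda$. Then $\|QB_R\|\le2\lambda$, and $I-Q$ has rank at most $n/(4\lambda^2)$. Consequently
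\[
t:=\|QU_R\|_F^2\ge n-\lambda^2\cdot\frac{n}{4\lambda^2}\ge\frac n2 .
\]
We set
\[
\Lambda=\frac{d}{\eta t}\,XGU_R^\top Q,\qquad W=[\,P\ \ {-\Lambda}\,].
\]

From now on, all tail bounds are applied with $u=4Kn$. As functions of the standard Gaussian matrix $\sqrt d\,G$, both $\|\Lambda\|_F$ and $\|\Lambda\|$ are Lipschitz with constant
\[
\kappa=\frac{3\lambda\sqrt d}{\eta t}=O\big(K^{5/2}/\sqrt n\big).
\]
We have
\[
\mathbb E\|\Lambda\|_F^2=\frac{d^2}{\eta^2t^2}\cdot\frac{\|X\|_F^2\,t}{d}\le\frac{2d}{\eta^2}\le\frac{n}{128}.
\]
Since $X$ has rank at most $n$, (F1) also gives $\mathbb E\|\Lambda\|\le\kappa(\sqrt n+\sqrt d)$. The deviation in (F2) is $\kappa\sqrt{2u}=O(K^3)$, which is at most $\sqrt n/5$ for $C_2$ large. So, except with probability $4e^{-u}$,
\begin{equation}
\label{eq:W}
\|\Lambda\|_F\le\sqrt n/3\qquad\text{and}\qquad\|W\|=O(K^3).
\end{equation}
In that case $\|W-[\,I\ \ 0\,]\|_F^2\le2n/9$, which gives the first inequality in \eqref{eq:certificate}.

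\paragraph{The second inequality.}
Fix an index $k_i$ and a sign $\sigma_i$ for each $i\in L$. It suffices to bound
\[
\Sigma=\sum_{i\in L}\sigma_i\sum_{j\in J}W_{ij}M_{k_ij}
\]
for all such choices. Let $\tilde A_{m'}$ be the matrix whose row $i$ is $\sigma_i$ times row $k_i$ of $A_{m'}$, so that $\|\tilde A_{m'}\|_F\le2\sqrt n$, and let $\tilde A=\tilde A_m$. Let $\tilde T=[\,\tilde T^L\ \ \tilde T^R\,]$ have entries ${\bf 1}(j>k_i)$ for $i\in L$ and $j\in J$. Then $\gamma_2(\tilde T)\le K$. On $\mathcal E$, \eqref{eq:expand} gives $\Sigma=\Sigma_0-\Sigma_1-\Sigma_2+\Sigma_3$, where
\begin{align*}
\Sigma_0&=\langle P,\tilde AB_L^\top\rangle=\langle X,\tilde A\rangle,\\
\Sigma_1&=\eta\,\langle\Lambda\circ\tilde T^R,\ \tilde AGU_R^\top\rangle,\\
\Sigma_2&=\langle\Lambda,\tilde AB_R^\top\rangle,\\
\Sigma_3&=\eta\,\langle P\circ\tilde T^L,\ \tilde AGU_L^\top\rangle+\eta\sum_{m'>m}\langle W\circ\tilde T,\ \tilde A_{m'}G_{m'}(U_{m'})_J^\top\rangle .
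\end{align*}
The term $\Sigma_0$ can be of order $n$. We show that $\Sigma_1$ cancels it and that the other terms are small.

Let $x_i$ and $a_i$ be the rows of $X$ and $\tilde A$, written as column vectors. Let $D_i$ be the diagonal matrix with entries ${\bf 1}(j>k_i)$, $j\in R$, and let $Y_i=U_R^\top QD_iU_R$. Then
\[
\Sigma_1=\frac dt\sum_{i\in L}x_i^\top GY_iG^\top a_i,
\qquad
\mathbb E\Sigma_1=\frac1t\sum_{i\in L}\langle x_i,a_i\rangle\operatorname{tr}Y_i .
\]
If $k_i\le\max L$, then $D_i=I$ and $\operatorname{tr}Y_i=t$. If $k_i>\max L$, then triangularity gives
\[
\langle x_i,a_i\rangle=\sigma_i\sum_{j\in L}P_{ij}(AB^\top)_{k_ij}=0 .
\]
Hence $\mathbb E\Sigma_1=\sum_i\langle x_i,a_i\rangle=\Sigma_0$.

As a quadratic form in the entries of $\sqrt d\,G$, the term $\Sigma_1$ has matrix
\[
Z=\frac1t\sum_{i\in L}(x_ia_i^\top)\otimes Y_i=\frac1t\,(X^\top\otimes I_d)\,Y,
\]
where $Y$ stacks the blocks $a_i^\top\otimes Y_i$ vertically. We have $\|a_i\|_2\le2$, $\|Y_i\|_F\le\lambda\sqrt n$, and $\|Y_i\|\le\lambda^2$. Thus $\|Y\|_F\le2\lambda n$ and $\|Y\|\le2\lambda^2\sqrt n$, so that
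\[
\|Z\|_F\le12\lambda,\qquad\|Z\|\le12\lambda^2/\sqrt n .
\]
By (F3), $|\Sigma_1-\Sigma_0|=O(K^6\sqrt n)$.

Next,
\[
\Sigma_2=\frac{d}{\eta t}\,\big\langle G,\ X^\top\tilde A\,B_R^\top Q\,U_R\big\rangle
\]
is a centered Gaussian. Its standard deviation is at most
\[
\frac{\sqrt d}{\eta t}\cdot3\cdot2\sqrt n\cdot2\lambda\cdot\lambda=4\lambda\kappa\sqrt n=O(K^5).
\]
By (F2), $|\Sigma_2|=O(K^{6}\sqrt n)$.

Finally, the term of $\Sigma_3$ with index $m'>m$ equals
\[
\eta\,\big\langle G_{m'},\ \tilde A_{m'}^\top(W\circ\tilde T)(U_{m'})_J\big\rangle .
\]
Both $W$ and $\tilde A_{m'}$ are determined before $G_{m'}$ is drawn. Conditionally on the earlier draws, this term is a centered Gaussian with standard deviation at most
\[
\eta\,2^{-m'/2}\cdot2\sqrt n\cdot K\|W\|\cdot\lambda=O\big(2^{-(m'-m)/2}K^{7/2}\|W\|\big),
\]
where we used $\eta\sqrt{n/d}=O(1)$. The first term of $\Sigma_3$ obeys the same bound with $m'=m$ and $\|W\|$ replaced by $1$, because $P$ is determined before $G$ is drawn. Applying (F2) to each term, summing the geometric series, and using \eqref{eq:W}, we obtain $|\Sigma_3|=O(K^7\sqrt n)$.

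\paragraph{The union bound.}
For each $n$, there are at most $N^{2n}(2N)^n\le2^{4Kn}$ choices of $J$, indices, and signs. Each choice involves at most $K+4$ tail bounds. The probability that any of them fails is at most
\[
2(K+4)\sum_{n\ge1}(2/e)^{4Kn}=o(1).
\]
For large $K$, some realization therefore satisfies $\mathcal E$ and all the tail bounds. It has the properties claimed. \qed

\section{Proof of Theorem \ref{th:upper}}
\label{ap:upper}

We first treat a Euclidean constraint on the coefficients.

\begin{lemma}
\label{le:volume}
Let $\alpha>0$, and let $\theta_1,\ldots,\theta_n$ and $\phi_1,\ldots,\phi_n$ lie in a Hilbert space. Suppose that, for all $i$,
\[
\|\theta_i\|\le1,\qquad\|\phi_i\|\le\rho,\qquad\langle\theta_i,\phi_i\rangle\ge\alpha/2,\qquad\sum_{j<i}\langle\theta_i,\phi_j\rangle^2\le3\alpha^2 .
\]
Then there is a set $J$ of at least $n/(64\ln(6\rho/\alpha))$ indices such that each $\phi_i$, $i\in J$, is at distance at least $\alpha/6$ from the span of $\{\phi_j:j\in J,\ j\ne i\}$.
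\end{lemma}

\begin{proof}
We may assume that the space has finite dimension. Let $V_i=\alpha^2I+\sum_{j<i}\phi_j\phi_j^\top$. Since $\theta_i^\top V_i\theta_i\le4\alpha^2$, the Cauchy--Schwarz inequality gives $\phi_i^\top V_i^{-1}\phi_i\ge1/16$. Let $\Gamma_J$ be the Gram matrix of $(\phi_j)_{j\in J}$, with $\det\Gamma_\emptyset=1$, and let $\Gamma$ be the full Gram matrix. Then
\[
\left(\frac{17}{16}\right)^n\le\frac{\det V_{n+1}}{\det V_1}=\det(I+\Gamma/\alpha^2)=\sum_J\alpha^{-2|J|}\det\Gamma_J .
\]
Choose $J$ to maximize $\Delta_J=(6/\alpha)^{2|J|}\det\Gamma_J$. The last sum is at most $\Delta_J(37/36)^n$, so $\ln\Delta_J\ge n\ln(153/148)\ge n/32$. Hadamard's inequality gives $\Delta_J\le(6\rho/\alpha)^{2|J|}$, which yields the bound on $|J|$.

For $i\in J$, the squared distance in question is $\det\Gamma_J/\det\Gamma_{J\setminus\{i\}}$. It is at least $(\alpha/6)^2$ because $\Delta_J\ge\Delta_{J\setminus\{i\}}$.
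\end{proof}

Now let $n=\lfloor64d\ln(1/\epsilon)\rfloor+1\le66d\ln(1/\epsilon)$. By \eqref{eq:condition}, $\epsilon'\ge6\epsilon\sqrt n$. Suppose that $x_1,\ldots,x_n$ is an eluder sequence for $\F^\epsilon$ at scale $\epsilon'$. Replace each witness by a function $f_i\in\F$ within distance $\epsilon$ of it. Then
\[
f_i(x_i)\ge\epsilon'/2,\qquad\sum_{j<i}f_i(x_j)^2\le(\epsilon'+\epsilon\sqrt n)^2\le3\epsilon'^2 .
\]
Apply Lemma \ref{le:volume} in $\mathbb R^n$, with $\theta_i$ the $i$th unit vector, $\phi_j=(f_1(x_j),\ldots,f_n(x_j))$, $\rho=\sqrt n$, and $\alpha=\epsilon'$. Since $6\rho/\alpha\le1/\epsilon$, we obtain a set $J$ with $|J|>d$.

For each $i\in J$, there is a unit vector $w$ with $\langle w,\phi_i\rangle\ge\epsilon'/6$ that is orthogonal to the other $\phi_j$, $j\in J$. Because $\|w\|_1\le\sqrt n$, the function $n^{-1/2}\sum_kw_kf_k$ belongs to $\F$. It is at least $\epsilon'/(6\sqrt n)\ge\epsilon$ at $x_i$ and vanishes at the other $x_j$, $j\in J$. Scaling down, we find $\Hay(\epsilon)\ge|J|>d$, a contradiction. \qed

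\section{Proof of Theorem \ref{th:rates}}
\label{ap:rates}

\paragraph{Upper bound in (a).}
Let $\delta=c\,(\epsilon^2/\ln(1/\epsilon))^{1/(2-p)}$, and take $d=O(\delta^{-p})$ with $d\ge\max\{1,\Hay(\delta)\}$. For a small constant $c>0$ and all small $\epsilon$, we have $50\delta\sqrt{d\ln(1/\delta)}\le\epsilon$. Theorem \ref{th:upper} then gives $\Elu(\epsilon)=O(\delta^{-p}\ln(1/\delta))=\tilde O(\epsilon^{-2p/(2-p)})$.

\paragraph{Upper bound in (b).}
We adapt the Ramsey argument of \cite{lkfs}. Let $n=\Hay(\epsilon/8)+1$, and take an eluder sequence $(x_i)$ at scale $\epsilon$ with witnesses $(f_i)$. Partition $[-1,1]$ into intervals of length at most $\epsilon/(4n)$. Color each pair $i<j$ by the intervals containing $f_i(x_j)$ and $f_j(x_i)$, using $r=O(n^2/\epsilon^2)$ colors. If the sequence has length at least $r^{r(2n+16)}$, it has a monochromatic subsequence of length $2n+16$. Pass to that subsequence.

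For each of the $n$ odd indices $i\ge17$, let $g_i=(f_i-f_{i+1})/2\in\F$. Some $j\le16$ has $|f_{i+1}(x_j)|<\epsilon/4$. By the coloring, $|f_{i+1}(x_i)|\le\epsilon/2$, and so $g_i(x_i)\ge\epsilon/4$. At each of the other chosen indices $j$, the coloring gives $|g_i(x_j)|\le\epsilon/(8n)$.

The $n\times n$ matrix $(g_i(x_j))$ is thus diagonally dominant by rows, with margin at least $\epsilon/8$. The rows of its inverse therefore have $\ell_1$ norm at most $8/\epsilon$. Using these rows, multiplied by $\epsilon/8$, as coefficients of the $g_i$ produces a haystack of size $n$ and height $\epsilon/8$. This contradicts the choice of $n$. Hence
\[
\ln\Elu(\epsilon)\le r(2n+16)\ln r=\epsilon^{-O(p)} .
\]

\paragraph{The examples.}
Let $\F_K$ be the model of Theorem \ref{th:lower}, and choose amplitudes $s_K\in[0,1]$. On the disjoint union of the action sets, let $\F$ consist of all functions whose restriction to block $K$ lies in $s_K\F_K$ for every $K$. A star for $\F$ meets each block in a star for that block, so
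\[
\Star(\epsilon)\le\sum_{K\ge1}\min\big\{2^K,\ CK^{14}s_K^2/\epsilon^2\big\}.
\]
If $s_K>2\epsilon$, then $\Elu(\epsilon)\ge2^K$. In that case, when block $K$ is the action set, there is also a reward function for which neither agent tries an $\epsilon$-optimal action in its first $2^K-1$ trials.

For (a), let $q=2p/(2-p)$ and $s_K=K^{-7}2^{-K/q}$. The sum splits into two geometric series, giving $\Star(\epsilon)=O(\epsilon^{-2q/(q+2)})=O(\epsilon^{-p})$. The largest $K$ with $s_K>2\epsilon$ has $2^K=\Omega\big((\epsilon\ln^7(1/\epsilon))^{-q}\big)$.

For (b), let $s_K=K^{-8}$. Then $\Star(\epsilon)\le C\epsilon^{-2}\sum_KK^{-2}=O(\epsilon^{-2})$, and the largest $K$ with $s_K>2\epsilon$ is $\Omega(\epsilon^{-1/8})$. \qed

\end{document}
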